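# CONTRACTION GOVERNS THE QUERY COMPLEXITY OF SHAPLEY ATTRIBUTION FOR IMPLICIT NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Every coalition value of an implicit network costs an equilibrium solve, and the standard guarantees for estimating all $g$ Shapley values to a fixed additive accuracy ask for about $g$ solves. We show that the required number is governed by the network's contraction factor $\rho$. For ReLU networks of arbitrary width it is $g^{1/2-\Theta(\sqrt{1-\rho})}$ up to logarithmic factors. The upper bound uses nonadaptive coalition values alone. The lower bound holds for adaptive estimators that receive derivatives of every order at any fractional masks, so model sensitivities cannot change this law. The activation does change it. The exponent is $1/2-\Theta(1-\rho)$ for the absolute value and zero for activations of bounded curvature. The upper bound rests on a dimension-free inequality for nonnegative functions with disjoint supports on the Boolean cube, and the lower bound on a nearly lossless way of folding the line with ReLU layers.

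## 1 INTRODUCTION

Shapley attribution divides a prediction among $g$ input groups by averaging their marginal contributions over all orders of arrival (Shapley, 1953). When the prediction comes from an implicit network (Bai et al., 2019; Gu et al., 2020), evaluating one coalition means solving a fixed-point equation. The number of such solves is therefore the natural measure of cost.

Implicit networks offer two resources that an arbitrary game lacks. One is the gradient with respect to the mask, which reports on all $g$ groups for the price of one linear solve. Anonymous (2027) uses two such gradients to choose a regression basis and finds large error reductions at $g=8$. The other is the contraction that makes the equilibrium unique, which that work uses to justify the differentiation. It is not known how either resource affects the growth of the budget with $g$.

**Problem.** *How many equilibrium solves does it take to estimate the Shapley values of a contractive implicit network, and how far can the derivatives of the model reduce that number?*

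### 1.1 Our Results

Theorem 1 answers both questions for entrywise error, measured in units of the network's certified Lipschitz constant. For fixed $\rho$ and a small fixed accuracy, the worst-case number of solves is as follows, up to logarithmic factors.

| Activation | Solves, with or without derivatives |
|---|---|
| bounded curvature (SiLU, GELU, tanh) | $1$ |
| ReLU | $g^{1/2-\Theta(\sqrt{1-\rho})}$ |
| absolute value | $g^{1/2-\Theta(1-\rho)}$ |

The constants in $\Theta$ are absolute, and in the last two rows the exponent is at least $1/4$ for every $\rho$. Near $\rho=1$, derivatives can thus save at most a factor $g^{O(\sqrt{1-\rho})}$ on ReLU networks.

The difficulty in the upper bound is that an equilibrium has infinite depth. An estimate that loses a constant factor per layer gives nothing once $\rho$ is near one. Theorem 2 implies that ReLU increases the Sobolev seminorm of order $1+\eta$ on the cube by a factor of only $1+O(\eta^2)$. The contraction absorbs this loss for $\eta$ of order $\sqrt{1-\rho}$, and Theorem 3 turns the resulting regularity into a variance bound.

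The same square root appears in the lower bound for a different reason. With $D$ ReLU layers one can fold the line at a loss of $e^{O(1/D)}$, while the contraction charges $e^{O(D(1-\rho))}$ for those layers. Balancing the two gives networks that hide one important group behind a nearly additive game of large variance.

### 1.2 Related Work

Permutation sampling reaches entrywise error $\varepsilon$ with $O(g\log g/\varepsilon^2)$ evaluations when marginal contributions are bounded by one (Maleki et al., 2013). Regression guarantees also start at $g$ evaluations (Musco & Witter, 2025). Sample-reuse estimators have guarantees proportional to the squared range of the game (Wang & Jia, 2023; Li & Yu, 2024; Li et al., 2026), which can be of order $g$ here. Our estimator is of this type and is not new. It is the score estimator of Lin et al. (2022) with the continuous analogue of the size distribution of Li & Yu (2024). Standard concentration for Lipschitz functions gives it the exponent $1/2$. What is new is the order by which contraction lowers that exponent, and the matching limit on all estimators. Uribarri & Matakos (2026) prove lower bounds for exact recovery at bounded interaction order. Goldwasser & Hooker (2024) use derivatives as control variates.

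On Euclidean space, the absolute value is bounded on Sobolev spaces of order below $3/2$ (Bourdaud & Meyer, 1991), and it increases the seminorm of sign-changing functions at orders between $1$ and $3/2$ (Musina & Nazarov, 2019). Theorem 2 bounds that increase on the cube, uniformly in the dimension and the product measure. Gaining a little regularity from an operator norm close to one is the idea behind the estimate of Meyers (1963). One step of our proof adapts the theorem of Friedgut et al. (2002).

Building a triangle wave by repeated folding is familiar from Telgarsky (2016). Anil et al. (2019) identified the loss of gradient norm in norm-constrained ReLU networks. We keep this loss small by using many slight projections, as in the quantum Zeno effect (Misra & Sudarshan, 1977). The final testing argument follows lower bounds for adaptive sensing (Arias-Castro et al., 2013).

## 2 Query Complexity of Implicit Networks

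### 2.1 Implicit Networks and Their Games

Let $\sigma:\mathbb R\to\mathbb R$ be 1-Lipschitz and act coordinatewise, and let $0<\rho<1$. Unmarked norms are Euclidean for vectors, spectral for matrices and $L^2$ for functions. We write $t^\pm=\max\{\pm t,0\}$. The letter $C$ denotes absolute constants and $C_\rho$ constants depending only on $\rho$.

**Definition 1.** The class $\mathcal N_{\sigma,\rho}(g)$ consists of the maps
$$f(\theta)=a^\top h(\theta)+a_0,\qquad h=\sigma(z),\qquad z=Wh+U\theta+b, \tag{1}$$
of a mask $\theta\in\mathbb R^g$, with any finite width and with $\|W\|\le\rho$, $\|U\|\le1$ and $\|a\|\le1-\rho$.

The equilibrium is unique and $f$ is 1-Lipschitz. The bounds on $U$ and $a$ only fix the scale. The graph-classification models of Anonymous (2027) have this form with a rescaled SiLU and $\rho=0.88$.

The game $v$ is the restriction of $f$ to $\{0,1\}^g$. Let $\mu_p$ be the product measure with mean vector $p$, and put $\tilde v(p)=\mathbb E_{\mu_p}v$. By the formula of Owen (1972), the Shapley value is
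$$\phi_i(v)=\int_0^1\partial_i\tilde v(t\mathbf 1)\,dt. \tag{2}$$

### 2.2 Value Queries and Derivative Queries

A *value query* returns $v(x)$ for a chosen coalition $x$. A *derivative query* returns the germ of $f$ at a chosen $\theta\in[0,1]^g$. The germ determines the value, the gradient and all higher or one-sided derivatives that exist there. Either query counts as one solve.

Let $B_{\rm val}$ and $B_{\rm der}$ be the smallest budgets of the two kinds with which a randomized adaptive estimator achieves
$$\Pr\big(\|\widehat\phi-\phi(v)\|_\infty\le\varepsilon\big)\ge\tfrac23\qquad\text{for every }f\in\mathcal N_{\sigma,\rho}(g).$$
Clearly $B_{\rm der}\le B_{\rm val}$. Put $\gamma=\sqrt{1-\rho}$ when $\sigma$ is ReLU, and $\gamma=1-\rho$ when $\sigma$ is the absolute value.

**Theorem 1** (Equilibrium solves needed for Shapley attribution)**.** *There are absolute constants $c_1,C_1>0$ such that the following hold for $g\ge2$ and $0<\varepsilon<1$.*

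*(i) For ReLU and for the absolute value,*
$$B_{\rm val}\le \frac{C\,g^{1/2-c_1\gamma}\log g}{(1-\rho)^2\,\varepsilon^2}.$$

*(ii) For the same activations, if $\varepsilon\le\varepsilon_0(\rho)$ and $g\ge g_0(\rho)$, then*
$$B_{\rm der}\ge\frac{g^{\max\{1/4,\ 1/2-C_1\gamma\}}}{2\log^4 g}.$$
*This remains true for networks of width polynomial in $g$.*

*(iii) If $\sigma'$ is $\Gamma$-Lipschitz, then $B_{\rm val}\le C_{\rho,\Gamma}\log g/\varepsilon^2$.*

Section 3 treats parts (i) and (iii), and Section 4 treats part (ii).

## 3 From Contraction to a Sublinear Budget

### 3.1 An Angle Inequality for Disjoint Supports

Fix a product measure $\mu$ on $\{0,1\}^g$ with means in $(0,1)$. Let $\chi_i$ be coordinate $i$ standardized to mean zero and variance one. The products $\chi_T=\prod_{i\in T}\chi_i$ form an orthonormal basis, and $\widehat F(T)$ denotes the coefficients of $F$. Given *rates* $r_i\ge0$, put
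$$\lambda_T=\sum_{i\in T}r_i,\qquad \langle F,G\rangle_s=\sum_T\lambda_T^s\,\widehat F(T)\widehat G(T),\qquad [F]_s=\langle F,F\rangle_s^{1/2}.$$
For vector-valued $F$ we sum the squared seminorms of the coordinates, so that $[WF]_s\le\|W\|[F]_s$.

**Theorem 2** (Angle inequality)**.** *There is an absolute constant $C_0\ge1$ with the following property. For every product measure, all rates, all $0<\eta\le1/2$, and all $F,G\ge0$ with $FG=0$,*
$$\langle F,G\rangle_{1+\eta}\le C_0\,\eta\,[F]_{1+\eta}[G]_{1+\eta}.$$

In words, the angle between such functions is at least a right angle at order one, and it can fall below a right angle only linearly in the excess order. Appendix A proves this by restricting both functions to random subcubes. On each subcube, either one function is small or the two are separated by a single coordinate.

Let $s=1+\eta$ and $\kappa=C_0\eta\le1/2$. Apply the theorem to $F^+$ and $F^-$. It gives $[F]_s^2\ge[F^+]_s^2+[F^-]_s^2-2\kappa[F^+]_s[F^-]_s$, and the corresponding upper bound for $|F|$. Hence
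$$[F^+]_s^2\le\frac{[F]_s^2}{1-\kappa^2},\qquad [\,|F|\,]_s^2\le\frac{1+\kappa}{1-\kappa}\,[F]_s^2. \tag{3}$$
The loss is quadratic in $\kappa$ for ReLU and linear for the absolute value, which accounts for the two values of $\gamma$.

### 3.2 Regularity of the Equilibrium

Take $\kappa=\gamma/4$, so that $\eta=\gamma/(4C_0)$. For either activation, Equation (3) gives $\rho\,[\sigma(F)]_s\le\frac{1+\rho}2[F]_s$. View $z$ and $\theta$ as vector-valued functions on the cube. Equation (1) then yields $[z]_s\le\frac{1+\rho}{2}[z]_s+[\theta]_s$, so
$$[z]_s\le\frac{2}{1-\rho}\,[\theta]_s \tag{4}$$
for every product measure and all rates.

**Theorem 3** (Variance of the game)**.** *Let $f\in\mathcal N_{\sigma,\rho}(g)$ and $V=\sup_t\operatorname{Var}_{\mu_{t\mathbf 1}}(v)$.*

*(i) For ReLU and for the absolute value, $V\le C(1-\rho)^{-2}g^{(1-\eta)/2}$.*

*(ii) If $\sigma'$ is $\Gamma$-Lipschitz, then $V\le C_{\rho,\Gamma}$.*

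*Proof sketch.* By Equation (4), averaging over a slight perturbation of the coalition almost commutes with $\sigma$. The averaged state therefore almost solves the equilibrium equation, and contraction keeps it near the true state. This bounds the linear part of every restriction of $v$, and these linear parts determine the variance. Appendix B gives the full proof of both parts. □

### 3.3 Estimator and Guarantee

Draw $t$ with density $1/(\pi\sqrt{t(1-t)})$, draw $X,X'$ independently from $\mu_{t\mathbf 1}$, and put
$$\zeta_i=\pi\,\chi_i(X)\,\big(v(X)-v(X')\big),\qquad \chi_i(X)=\frac{X_i-t}{\sqrt{t(1-t)}}.$$
Two solves give $\zeta_i$ for all $i$.

*Proof of Theorem 1(i) and (iii).* We have $\mathbb E[\zeta_i\mid t]=\pi\sqrt{t(1-t)}\,\partial_i\tilde v(t\mathbf 1)$, so $\mathbb E\zeta_i=\phi_i$ by Equation (2). Let $\mathbb E_iv$ be $v$ averaged over coordinate $i$. It does not depend on $X_i$, and $|v-\mathbb E_iv|\le1$. Hence $\mathbb E\zeta_i^2\le\pi^2(4V+2)$.

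By Chebyshev's inequality, an average of $C(V+1)/\varepsilon^2$ copies is within $\varepsilon$ of $\phi_i$ with probability at least $3/4$. The median of $C\log g$ such averages fails with probability at most $1/(3g)$. A union bound and Theorem 3 finish the proof, with $c_1=1/(8C_0)$. □

Adding a common constant to the estimates makes them efficient, at the cost of two more solves and at most twice the error.

## 4 Networks That Hide Their Shapley Values

In this section $\sigma$ is ReLU or the absolute value.

### 4.1 Folding Under Contraction

A *module* is a map $x\mapsto Ah+a_0$ with $h=\sigma(Wh+Ux+b)$ and $\|W\|\le\rho^2$. Its *cost* is $\|A\|\|U\|$. Modules need only compute their intended maps on a prescribed bounded set, where a unit with a large bias acts as the identity. Since $\sigma$ is positively homogeneous, rescaling $h$ moves any factor between $A$ and $U$. The following rules result.

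- A feedforward network with $d$ hidden layers and product of weight norms $\Pi$ is a module of cost at most $\Pi\rho^{-2d}$. Its inner weights, rescaled to norm $\rho^2$, form the block subdiagonal of $W$. At fixed depth either activation simulates the other at a constant factor.
- Affine maps before or after a module multiply the cost by their norms. Copies of a module on disjoint inputs have the cost of one copy. Modules on a common input have at most the sum of their costs.
- A scalar-valued composition of three modules of cost $C_\rho$ lies in $\mathcal N_{\sigma,\rho}$ after division by a constant depending only on $\rho$. To see this, place the three recurrent matrices on the block diagonal, and rescale the states so that the two connecting blocks have norm at most $\rho-\rho^2$.

Let $\Lambda(t)=\operatorname{dist}(t,\mathbb Z)$ be the triangle wave.

**Proposition 1.** *For every power of two $L$ there is a module $\Lambda_L\le1/2$ that equals $\Lambda$ on $[-L,L]$ and has cost at most $C_\rho L^\alpha$. One can take $\alpha=1/2$ for every $\rho$, and $\alpha=C\gamma$ for $\rho\ge1/2$.*

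*Proof.* For $\alpha=1/2$, compute the $2L$ tents $(\min\{t-j,\,j+1-t\})^+$ with $-L\le j<L$. This takes norm $O(\sqrt L)$, and at most one tent is nonzero. Apply an orthogonal Hadamard matrix, take absolute values, and sum with weights $(2L)^{-1/2}$. These steps have norm one and return the value of the nonzero tent.

For $\alpha=C\gamma$, apply $t\mapsto|t|-L/2$, then $t\mapsto|t|-L/4$, and so on down to $t\mapsto|t|-1$. These maps preserve $\Lambda$ and send $[-L,L]$ into $[-1,1]$, where $\Lambda(t)=\frac12-\big||t|-\frac12\big|$. In all this uses $\log_2L+2$ absolute values, which proves the claim for that activation.

For ReLU we compute each absolute value with $D\ge4$ layers of width two, where $D$ is even. After $j$ layers the input $t$ is represented as $t^+y_j+t^-y_j'\in\mathbb R^2$, where the angle between $y_j$ and $y_j'$ is $\pi(1-j/D)$. We start with $y_0=-y_0'=(1,0)$.

The next layer applies an orthogonal map that puts one of the two vectors at polar angle $-\pi/D$ and the other at $\pi(1-(j+1)/D)$. It then applies ReLU to the second coordinate. The first vector moves to angle zero and shrinks by $\cos(\pi/D)$, and the other is unchanged. We alternate the roles of the two vectors. After $D$ layers the first coordinate is $\cos^{D/2}(\pi/D)\,|t|$, and this factor is at least $e^{-5/D}$.

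The wave therefore has cost at most
$$\exp\Big(\big(5/D+2D\log(1/\rho)\big)(\log_2L+2)\Big).$$
Take $D$ to be the least even integer above $4/\sqrt{1-\rho}$. □

### 4.2 The Hard Networks

Write $\ell=\log g$ and $\delta=g^{-1/2}$. If Proposition 1 provides an exponent $\alpha\le1/4$, use it with a power of two $L\in[\sqrt g,2\sqrt g)$. Otherwise use $\alpha=1/2$ and $L\in[g^{1/4}\ell,2g^{1/4}\ell)$. Put $R=g^{1/4}L^{-\alpha}$. For a suitable $C_1$,
$$\frac{g^{\max\{1/4,\ 1/2-C_1\gamma\}}}{2\ell}\le R^2\le\sqrt g. \tag{5}$$

Draw $u\in\mathbb R^g$ with independent $N(0,\delta^2/\ell^2)$ entries. Let $m=g^4$. Given $u$, draw independent integers $n_{kj}$ for $k\le m$ and $j\le g$, equal to $\operatorname{sign}u_j$ with probability $\min\{|u_j|,1\}$ and zero otherwise. Put $q_k=u-n_k$ and
$$A_c(y)=\frac Rm\sum_{k=1}^m\Lambda_L\big(c+\langle q_k,y\rangle\big).$$
On a coalition $x$, all the numbers $\langle q_k,x\rangle$ agree with $\langle u,x\rangle$ modulo one, so the $m$ waves add coherently. The rows $q_k$ are nevertheless centered, which keeps the norm of the weight matrix small.

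Two further maps conceal the derivatives. Let $y_j(\theta)$ be $3\theta_j-1$ clipped to $[0,1]$, and let $t_j(\theta)=\min\{\theta_j,1-\theta_j\}$. Define
$$P(\theta)=6\,\mathbb E_e|\langle e,t(\theta)\rangle|,$$
where $e$ ranges over a four-wise independent family of sign vectors of size $O(g^2)$ (Alon et al., 1986). With $y=y(\theta)$, the hard networks are
$$f_0=\big(A_{1/4}(y)-P\big)^+,\qquad f_i=\Big(\min\big\{A_{1/4}(y)+y_i,\ A_{1/4+1/R}(y)+1-y_i\big\}-P\Big)^+ \tag{6}$$
for $1\le i\le g$.

Appendix C shows that all Shapley values of $f_0$ are near zero, while group $i$ has Shapley value near one under $f_i$. A derivative query reveals at most $R^2$ coordinates of the hidden vector and one further linear measurement. This leaves $f_0$ and a typical $f_i$ indistinguishable for $R^2/\ell^3$ queries.

## 5 Discussion

The contraction factor of an implicit network controls the worst-case number of solves an explanation needs, in addition to the cost of each solve. For ReLU networks the dependence is a square-root law in the exponent, and it is the same law with and without derivatives. The hard games are nearly additive, so the obstacle is unrelated to high-order interactions.

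The theorem has three limits. The constants $c_1$ and $C_1$ differ, so it gives the order of the gap below $1/2$ and not the exact exponent. The lower bound does not cover estimators that inspect weights or hidden states. The statements are also worst-case and asymptotic in $g$, so they are compatible with the gains that Anonymous (2027) measures on small trained models.

## REPRODUCIBILITY STATEMENT

The paper has no experiments. Appendix A proves Theorem 2, Appendix B proves Theorem 3, and Appendix C proves Theorem 1(ii). The remaining proofs are in the main text.

## REFERENCES

Noga Alon, László Babai, and Alon Itai. A fast and simple randomized parallel algorithm for the maximal independent set problem. *Journal of Algorithms*, 1986.

Cem Anil, James Lucas, and Roger Grosse. Sorting out Lipschitz function approximation. In *ICML*, 2019.

Anonymous. Endpoint sensitivities guide limited-query Shapley regression. Under review at *ICLR*, 2027.

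Ery Arias-Castro, Emmanuel Candès, and Mark Davenport. On the fundamental limits of adaptive sensing. *IEEE Transactions on Information Theory*, 2013.

Shaojie Bai, J. Zico Kolter, and Vladlen Koltun. Deep equilibrium models. In *NeurIPS*, 2019.

Gérard Bourdaud and Yves Meyer. Fonctions qui opèrent sur les espaces de Sobolev. *Journal of Functional Analysis*, 1991.

Ehud Friedgut, Gil Kalai, and Assaf Naor. Boolean functions whose Fourier transform is concentrated on the first two levels. *Advances in Applied Mathematics*, 2002.

Jeremy Goldwasser and Giles Hooker. Stabilizing estimates of Shapley values with control variates. In *xAI*, 2024.

Fangda Gu, Heng Chang, Wenwu Zhu, Somayeh Sojoudi, and Laurent El Ghaoui. Implicit graph neural networks. In *NeurIPS*, 2020.

Roger Horn and Charles Johnson. *Topics in Matrix Analysis*. Cambridge University Press, 1991.

Weida Li and Yaoliang Yu. One sample fits all: Approximating all probabilistic values simultaneously and efficiently. In *NeurIPS*, 2024.

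Weida Li, Yaoliang Yu, and Bryan Kian Hsiang Low. Adalina: Adaptive linear approximation for the Shapley value and beyond. In *ICML*, 2026. arXiv:2604.08438.

Jinkun Lin et al. Measuring the effect of training data on deep learning predictions via randomized experiments. In *ICML*, 2022.

Sasan Maleki et al. Bounding the estimation error of sampling-based Shapley value approximation, 2013. arXiv:1306.4265.

Norman Meyers. An $L^p$-estimate for the gradient of solutions of second order elliptic divergence equations. *Annali della Scuola Normale Superiore di Pisa*, 1963.

Baidyanath Misra and E. C. G. Sudarshan. The Zeno's paradox in quantum theory. *Journal of Mathematical Physics*, 1977.

Christopher Musco and R. Teal Witter. Provably accurate Shapley value estimation via leverage score sampling. In *ICLR*, 2025.

Roberta Musina and Alexander Nazarov. A note on truncations in fractional Sobolev spaces. *Bulletin of Mathematical Sciences*, 2019.

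Ryan O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

Guillermo Owen. Multilinear extensions of games. *Management Science*, 1972.

Lloyd Shapley. A value for n-person games. In *Contributions to the Theory of Games II*, 1953.

Matus Telgarsky. Benefits of depth in neural networks. In *COLT*, 2016.

Gonzalo Uribarri and Antonis Matakos. The price of exact Shapley values: Lower bounds by interaction order, deterministic rules, and ArraySHAP, 2026. arXiv:2612.00325.

Jiachen T. Wang and Ruoxi Jia. Data Banzhaf: A robust data valuation framework for machine learning. In *AISTATS*, 2023.

## A The Angle Inequality

Fix $\mu$ and the rates, and put
$$\omega(F)^2=\sum_T\min\{1,\lambda_T\}^2\,\widehat F(T)^2.$$
Draw $X\sim\mu$. Obtain $Y$ by resampling each coordinate $i$ independently with probability $p_i=\min\{r_i,1/2\}$. Let $\xi_i$ indicate that $Y_i\ne X_i$, let $\pi_i(x)=\Pr(\xi_i=1\mid X=x)\le p_i$, and write $x^i$ for $x$ with coordinate $i$ flipped. Resampling is reversible, that is,
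$$\mu(x)\pi_i(x)=\mu(x^i)\pi_i(x^i). \tag{A.1}$$
We repeatedly use Hölder's inequality in the form
$$(\mathbb EM^2)^3\le(\mathbb E|M|)^2\,\mathbb EM^4. \tag{A.2}$$

### A.1 Nonnegative Functions Near Their Zeros

**Lemma A.1.** *For every $F$ there are functions $b_i$ with $b_i(x^i)=-b_i(x)$ such that $M=\sum_i(\xi_i-\pi_i(X))\,b_i(X)$ satisfies*
$$\mathbb E\big(F(Y)-F(X)-M\big)^2\le8\,\omega(F)^2,\qquad \mathbb E\sum_i\pi_i^3b_i^2\le2\,\omega(F)^2.$$

*Proof.* Let $H$ be the part of $F$ with $\lambda_T\le1/2$, and put $b_i(x)=H(x^i)-H(x)$. The variable $\Delta_i=\chi_i(Y)-(1-p_i)\chi_i(X)$ has mean zero given $X$, and $\mathbb E\Delta_i^2=1-(1-p_i)^2\le2p_i$. Expand
$$\chi_T(Y)=\sum_{A\subseteq T}\ \prod_{i\in A}\Delta_i\prod_{i\in T\setminus A}(1-p_i)\chi_i(X).$$
Terms with different pairs $(T,A)$ are orthogonal, so each $T$ can be treated separately.

If $\lambda_T\le1/2$, then $\chi_T$ contributes $\sum_{i\in T}\Delta_i\chi_{T\setminus i}(X)$ to $M$. The squared error is at most $\lambda_T^2$ from $A=\varnothing$, at most $2\lambda_T^3$ from $|A|=1$, and at most $2\lambda_T^2$ from $|A|\ge2$. The last sum is the probability that at least two of some independent events occur, where event $i$ has probability at most $2p_i$. If $\lambda_T>1/2$, the squared error is at most $2$. This proves the first bound.

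The second follows from $\mathbb E\pi_ib_i^2=2p_i\sum_{T\ni i}\widehat H(T)^2$ and $\pi_i^2\le p_i$. □

**Lemma A.2.** *Let $\xi_i$ be independent Bernoulli variables with means $\pi_i\le1/2$, and let $M=\sum_i(\xi_i-\pi_i)b_i$ with real $b_i$. Suppose $\|(c+M)^-\|\le e$ for some $c\ge0$ and $e>0$. Put $\tau=c+e$ and $d_i=(-(1-\pi_i)b_i-c)^+$. Then*
$$\sum_i\pi_i\min\{|b_i|,\tau\}^2\le26\tau^2,\qquad \sum_i\pi_id_i^2\le209e^2.$$

*Proof.* Since $M$ is centered, $\mathbb E|M|=2\mathbb EM^-\le2\tau$. Let $M'$ be the sum with each $b_i$ clipped to $[-\tau,\tau]$. Multiplying independent centered summands by factors in $[0,1]$ cannot increase the $L^1$ norm of their sum, by convexity and Jensen's inequality. So $\mathbb E|M'|\le2\tau$.

With $\nu=\mathbb EM'^2$ we have $\mathbb EM'^4\le3\nu^2+\tau^2\nu$. Equation (A.2) gives $\nu^2\le4\tau^2(3\nu+\tau^2)$, hence $\nu\le13\tau^2$. The first bound follows because $1-\pi_i\ge1/2$.

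Let $I=\{i:d_i>0,\ |b_i|>\tau/2\}$. The first bound gives $\sum_I\pi_i\le104$. Put $Z=\sum_I\xi_id_i$ and $D=\sum_I\pi_id_i^2$, so that $\mathbb EZ^2\le105D$. For $i\in I$ we have $\mathbb E[-(c+M)\xi_i]=\pi_id_i$. Therefore
$$D=\mathbb E[-(c+M)Z]\le e\sqrt{105D},$$
and $D\le105e^2$.

Any other index with $d_i>0$ has $c<|b_i|\le\tau/2$, which forces $\tau<2e$. By the first bound these indices contribute at most $104e^2$. □

**Lemma A.3.** *For $F\ge0$ put*
$$E_F=\mathbf 1\{F(X)=0\}\Big(F(Y)-\sum_i\xi_iF(X^i)\Big)^+.$$
*Then $\|E_F\|\le C\,\omega(F)$.*

*Proof.* Take $b_i$ and $M$ from Lemma A.1. Let $e(x)^2$ be the mean of $(F(Y)-F(X)-M)^2$ given $X=x$, increased by an arbitrarily small amount so that it is positive. Since $F(Y)\ge0$, Lemma A.2 applies at every $x$ with $c=F(x)$ and $e=e(x)$.

Suppose $F(x)=0$, and let $I=\{i:b_i>e\}$. Lemma A.2 gives $\sum_I\pi_i\le26$. It also shows that $M''=\sum_{i\notin I}(\xi_i-\pi_i)b_i$ has variance at most $Ce^2$, using its first bound for $0\le b_i\le e$ and its second for $b_i<0$. Dropping nonpositive terms,
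$$E_F\le|F(Y)-M|+|M''|+\sum_{i\in I}\xi_i\big(b_i(x)-F(x^i)\big)^+.$$
It follows that
$$\mathbb E[E_F^2\mid X=x]\le Ce(x)^2+C\sum_i\pi_i(x)\big((b_i(x)-F(x^i))^+\big)^2.$$
This holds trivially when $F(x)>0$.

Now average over $x$. By Equation (A.1) and the antisymmetry of $b_i$, the mean of the last sum equals
$$\mathbb E\sum_i\pi_i\big((-b_i-F)^+\big)^2\le2\,\mathbb E\sum_i\pi_id_i^2+2\,\mathbb E\sum_i\pi_i^3b_i^2.$$
Lemmas A.1 and A.2 bound the right side by $C\omega(F)^2$. □

### A.2 A Dichotomy on the Uniform Cube

**Lemma A.4.** *Let $F,G\ge0$ with $FG=0$ on the uniform cube $\{\pm1\}^n$. Let $\epsilon^2$ be the sum of the squares of their Fourier coefficients of degree at least two. For an absolute constant $K$, either $\min\{\|F\|,\|G\|\}\le K\epsilon$, or some coordinate $i$ satisfies*
$$\mathbb E\,F(x)G(-x)\le\mathbb E\,F(x)G(x^i)+17\epsilon^2.$$

*Proof.* Bonami's inequality states that $\|H\|_4\le3^{k/2}\|H\|_2$ for $H$ of degree at most $k$ (O'Donnell, 2014, Chapter 9). With Equation (A.2) it gives $\|H\|_2\le3^k\|H\|_1$.

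Suppose both norms exceed $K\epsilon$, and let $\varsigma=1/K$ be small. Write $\mathsf a=a_0+\langle a,x\rangle$ and $\mathsf b=b_0+\langle b,x\rangle$ for the affine parts of $F/\|F\|$ and $G/\|G\|$. Each is within $\varsigma$ of its function. By nonnegativity, $a_0=\|F\|_1/\|F\|\ge\|\mathsf a\|_1-\varsigma\ge1/4$, and likewise $b_0\ge1/4$. Both are at most one.

Since $FG=0$, we have $\|\mathsf a\mathsf b\|_1\le2\varsigma$, so $\|\mathsf a\mathsf b\|_2\le18\varsigma$. The coefficients of $\mathsf a\mathsf b$ of degrees one, zero and two give, in turn,
$$\big\|b+\tfrac{b_0}{a_0}a\big\|=O(\varsigma),\qquad \|a\|^2=a_0^2+O(\varsigma),\qquad \sum_{j\ne k}a_j^2a_k^2=O(\varsigma^2).$$
Let $a_i$ be an entry of $a$ of largest magnitude. The last sum is at least $\|a\|^2(\|a\|^2-a_i^2)$. After changing the sign of $x_i$ if needed, $F/\|F\|$ is therefore within $O(\varsigma)$ of $a_0(1+x_i)$, and $G/\|G\|$ is within $O(\varsigma)$ of $b_0(1-x_i)$.

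On the half-cube $x_i=1$ it follows that $F>0$, and hence $G=0$, outside a fraction $O(\varsigma^2)$. Let $H$ be the affine part of $G$, restricted to this half-cube. Splitting according to whether $G=0$ and using Bonami's inequality,
$$\|H\|\le\sqrt2\,\epsilon+O(\varsigma^{1/2})\|H\|.$$
For small $\varsigma$ this gives $\sum_{j\ne i}\widehat G(\{j\})^2\le\|H\|^2\le8\epsilon^2$. The same bound holds for $F$.

The sets $\varnothing$ and $\{i\}$ contribute equally to $\mathbb EF(x)G(-x)$ and $\mathbb EF(x)G(x^i)$. The difference is thus at most the sum of $\widehat F(T)^2+\widehat G(T)^2$ over all other $T$, which is at most $17\epsilon^2$. □

### A.3 Proof of Theorem 2

Let $\mathcal C$ be the subcube whose free coordinates are $\{i:\xi_i=1\}$ and whose other coordinates agree with $X$. By Equation (A.1), given $\mathcal C$ the point $X$ is uniform on $\mathcal C$ and $Y$ is its antipode. Let $\epsilon_{\mathcal C}$ be the quantity in Lemma A.4 for the restrictions of $F$ and $G$ to $\mathcal C$.

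We first bound its mean square. Split $\chi_i(X)$ into $\frac12(\chi_i(X)+\chi_i(Y))$, which is constant on $\mathcal C$, and $\frac12(\chi_i(X)-\chi_i(Y))$, which is homogeneous of degree one on $\mathcal C$. The two parts are centered and orthogonal, with second moments $1-p_i/2$ and $p_i/2$. The part of $\chi_T$ of degree at least two on $\mathcal C$ thus has mean square at most $\min\{1,\lambda_T^2\}$, and these parts are orthogonal for different $T$. Hence
$$\mathbb E\,\epsilon_{\mathcal C}^2\le\omega(F)^2+\omega(G)^2.$$

Put $\mathcal E=\sum_i\xi_iF(X)G(X^i)$. Its conditional mean given $\mathcal C$ is symmetric in $F$ and $G$, and so is that of $F(X)G(Y)$. Since $F(X)>0$ implies $G(X)=0$,
$$F(X)G(Y)\le\mathcal E+F(X)E_G.$$
If $F$ has norm at most $K\epsilon_{\mathcal C}$ on $\mathcal C$, apply Cauchy–Schwarz to the last term. If $G$ does, exchange the two functions. Otherwise apply the second alternative of Lemma A.4. In every case
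$$\mathbb E[F(X)G(Y)-\mathcal E\mid\mathcal C]\le C\epsilon_{\mathcal C}^2+\mathbb E[E_F^2+E_G^2\mid\mathcal C].$$
Averaging and using Lemma A.3,
$$\mathbb EF(X)G(Y)-\mathbb E\mathcal E\le C\big(\omega(F)^2+\omega(G)^2\big). \tag{A.3}$$

We now pass to coefficients. Disjointness gives $\sum_T\widehat F\widehat G=0$ and $\sum_{T\ni i}\widehat F\widehat G=-\mathbb E[F\,\mathbb E_iG]\le0$. Also $\mathbb E\mathcal E=-\sum_ip_i\sum_{T\ni i}\widehat F\widehat G$. Since $p_i\le r_i$, the left side of Equation (A.3) is at least
$$\sum_T\Big(\prod_{i\in T}(1-p_i)-1+\lambda_T\Big)\widehat F(T)\widehat G(T).$$
The bracket differs from $\lambda_T\mathbf 1\{\lambda_T>1\}$ by at most $4\min\{1,\lambda_T\}^2$. Applying the resulting inequality with the rates $r_i/\tau$, we obtain for every $\tau>0$
$$\sum_{\lambda_T>\tau}\lambda_T\widehat F(T)\widehat G(T)\le C\sum_T\min\Big\{\tau,\frac{\lambda_T^2}\tau\Big\}\big(\widehat F(T)^2+\widehat G(T)^2\big).$$

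Integrate against $\eta\tau^{\eta-1}d\tau$. The left side becomes $\langle F,G\rangle_{1+\eta}$. On the right, the minimum integrates to $\eta\lambda_T^{1+\eta}\big(\frac1{1+\eta}+\frac1{1-\eta}\big)\le3\eta\lambda_T^{1+\eta}$. Thus
$$\langle F,G\rangle_{1+\eta}\le C\eta\big([F]_{1+\eta}^2+[G]_{1+\eta}^2\big).$$
Replace $(F,G)$ by $(tF,G/t)$ and optimize over $t>0$. □

## B The Variance of the Game

In the first two subsections $\sigma$ is ReLU or the absolute value, $s=1+\eta$ is as in Section 3.2, and $\beta=1-s/2\in[1/4,1/2]$.

### B.1 Moving the Product Measure

**Lemma B.1.** *With $K=C/(1-\rho)$, every $d$ with $\|d\|_\infty\le1/8$ satisfies*
$$\big|\tilde v(\tfrac12\mathbf 1+d)-\tilde v(\tfrac12\mathbf 1)\big|\le K\Big(\sum_i|d_i|^s\Big)^{1/2}.$$

*Proof.* Couple a uniform $X$ with $Y\sim\mu_{\mathbf 1/2+d}$, independently across coordinates, so that $\Pr(X_i\ne Y_i)=|d_i|$. The correlation of $X_i$ and $Y_i$ is $e^{-r_i}$, where $r_i=\operatorname{artanh}(2|d_i|)\le3|d_i|$. We use these rates for both measures.

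Let $QF(x)=\mathbb E[F(Y)\mid X=x]$, and let $Q^*$ be the conditional expectation in the other direction. Each operator sends the basis function indexed by $T$ to $e^{-\lambda_T}$ times its counterpart under the other measure.

For a scalar function $F$ put $J=Q|F|-|QF|\ge0$. Equation (3) gives $[\,|F|\,]_s\le2[F]_s$ under either measure, so $[J]_s\le4[F]_s$. By Jensen's inequality,
$$0\le Q^*J\le Q^*Q|F|-|Q^*QF|\le\big|(Q^*Q-I)|F|\big|+\big|(Q^*Q-I)F\big|.$$
Since $(1-e^{-2\lambda})^2\le4\lambda^s$, this gives $\|Q^*J\|\le6[F]_s$. Since $1\le e^{2-2\lambda}+\lambda^s$ for all $\lambda\ge0$,
$$\|J\|^2\le e^2\|Q^*J\|^2+[J]_s^2\le17^2[F]_s^2.$$

The difference $Q\sigma(F)-\sigma(QF)$ is $J/2$ for ReLU and $J$ for the absolute value. Summing over the coordinates of $z$, with norms taken under the uniform measure,
$$\|Qh-h\|\le\|Q\sigma(z)-\sigma(Qz)\|+\|Qz-z\|\le17[z]_s+\rho\|Qh-h\|+\|Q\theta-\theta\|.$$
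Here $\|Q\theta-\theta\|\le2\|d\|\le2(\sum_i|d_i|^s)^{1/2}$, and Equation (4) applies with $[\theta]_s^2\le2\sum_i|d_i|^s$. The difference to be bounded is $\mathbb E\,a^\top(Qh-h)$, and $\|a\|\le1-\rho$. □

### B.2 Proof of Theorem 3(i)

*The uniform measure.* Let $w_1(v)=\sum_i\widehat v(\{i\})^2$, and let $u$ be a unit vector in the direction of these coefficients. For $d=u/8$, the difference in Lemma B.1 is $\sum_{T\ne\varnothing}\widehat v(T)\prod_{i\in T}(u_i/4)$. Its linear part is $\sqrt{w_1}/4$. The rest is at most $\sqrt{\operatorname{Var}v}/16$ in magnitude, because $\sum_{|T|=k}\prod_{i\in T}u_i^2\le1/k!$. Since $\sum_i|u_i|^s\le g^\beta$,
$$w_1(v)\le32K^2g^\beta+\tfrac18\operatorname{Var}v. \tag{B.1}$$

Let $V^*$ be the supremum of $\operatorname{Var}(v)/n^\beta$ over networks in the class with $1\le n\le g$ groups. It is finite because the networks are 1-Lipschitz. Take such a network. Leave each coordinate free with probability $q$, and fix the others uniformly at random. The restriction $v_q$ again comes from the class, since fixed coordinates are absorbed in the bias. A direct expansion gives
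$$\mathbb E\,w_1(v_q)=\sum_T|T|\,q(1-q)^{|T|-1}\widehat v(T)^2.$$
Equation (B.1) and the concavity of $n\mapsto n^\beta$ now yield
$$\operatorname{Var}v=\int_0^1\mathbb E\,w_1(v_q)\,\frac{dq}q\le\Big(32K^2+\frac{V^*}8\Big)\frac{n^\beta}\beta\le\Big(128K^2+\frac{V^*}2\Big)n^\beta.$$
Hence $V^*\le256K^2$.

*Biased measures.* Write $X_i=\mathbf 1\{\upsilon_i<t\}$ with independent uniform $\upsilon_i\in[0,1]$. Collect the $k$-th binary digits of all the $\upsilon_i$ into one block. Given the other blocks, $X$ is uniform on a subcube. Coordinate $i$ is free only if $t$ is interior to the interval fixed by the first $k-1$ digits of $\upsilon_i$, which has probability at most $2^{1-k}$. The Efron–Stein inequality over the blocks gives
$$\operatorname{Var}_{\mu_{t\mathbf 1}}v\le\sum_{k\ge1}V^*(2^{1-k}g)^\beta\le7V^*g^\beta.\qquad\square$$

### B.3 Proof of Theorem 3(ii)

Fix a coalition $x$, and let $Z$ have columns $z(x^i)-z(x)$. Then $Z=W\Psi(Z)+U\Sigma$. Here $\Sigma$ is a diagonal sign matrix, and $\Psi$ applies $t\mapsto\sigma(z_j(x)+t)-\sigma(z_j(x))$ to the entries of row $j$.

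Iterate this equation from $Z_0=0$, and put $E_k=Z_{k+1}-Z_k$. Then $Z_k\to Z$, $\|E_0\|\le1$, and every column of $E_k$ has norm at most $\rho^k$. Entrywise,
$$\big|\Psi(Z_{k+1})-\Psi(Z_k)-\operatorname{diag}(\sigma'(z(x)))E_k\big|\le\tfrac\Gamma2\big(|Z_k|+|Z_{k+1}|\big)\odot|E_k|.$$
By Cauchy–Schwarz, the spectral norm of an entrywise product is at most the largest row norm of one factor times the largest column norm of the other (Horn & Johnson, 1991). Therefore
$$\|E_{k+1}\|\le\rho\|E_k\|+\Gamma\rho^{k+1}\sum_{j\le k}\|E_j\|.$$

The numbers $m_k=\max_{j\le k}\rho^{-j/2}\|E_j\|$ thus satisfy $m_{k+1}\le m_k\big(1+\Gamma\rho^{(k+1)/2}/(1-\sqrt\rho)\big)$. They stay below $\exp(\Gamma/(1-\sqrt\rho)^2)$, so $\|Z\|\le C_{\rho,\Gamma}$. The same product bound gives $\|\Psi(Z)\|\le\|Z\|+\Gamma\|Z\|^2$.

The differences $v(x^i)-v(x)$ are the entries of $a^\top\Psi(Z)$, so the sum of their squares is at most $C_{\rho,\Gamma}$ at every $x$. The Efron–Stein inequality concludes the proof. □

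## C The Lower Bound

This appendix proves Theorem 1(ii), in the notation of Section 4.2. Asymptotics are for fixed $\rho$ and $g\to\infty$. A probability is *negligible* if it is smaller than every power of $1/g$. Put $w=u$ for $f_0$, and $w=u+\mathbf e_i/R$ for $f_i$, where $\mathbf e_i$ is a coordinate vector.

### C.1 Membership in the Class

The event $\|u\|_\infty\le\delta$ fails with negligible probability. Given such a $u$, the entries $q_{kj}$ are independent, centered, bounded by one and of variance at most $\delta$. The matrix $\frac1m\sum_kq_kq_k^\top$ has mean at most $\delta I$, and its mean squared Frobenius deviation is at most $g^2/m$. With probability at least $1-1/g$, the matrix with rows $q_k$ therefore has norm at most $\sqrt{2m\delta}$. In that case $A_c$ is a module of cost at most
$$\frac R{\sqrt m}\cdot C_\rho L^\alpha\cdot\sqrt{2m\delta}\le C_\rho.$$

The sign matrix defining $P$ has orthogonal columns, so $t\mapsto6\,\mathbb E_e|\langle e,t\rangle|$ also has cost at most $C_\rho$. Each network in Equation (6) is a composition of three modules. The first computes $(y,t)$. The second computes $A_{1/4}$, $A_{1/4+1/R}$, $y_i$ and $P$. The third takes the minimum and the positive part.

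Hence there is a constant $K_\rho$ such that, with probability $1-o(1)$, all the maps $f_i/K_\rho$ lie in $\mathcal N_{\sigma,\rho}(g)$ and have polynomial width. Put $\varepsilon_0=1/(4K_\rho)$. An estimator with accuracy $\varepsilon\le\varepsilon_0$ on the class then has accuracy $1/4$ on $f_0,\dots,f_g$.

### C.2 What a Query Returns

Let $S(\theta)=\{j:1/3\le\theta_j\le2/3\}$. Four-wise independence and Equation (A.2) give $P(\theta)\ge6\|t(\theta)\|/\sqrt3\ge|S(\theta)|^{1/2}$. Since $A_c\le R/2$, every hard network vanishes near $\theta$ when $|S(\theta)|>R^2$. We call such a query *blank*.

For any other query put $S=S(\theta)$. The coordinates $y_j$ with $j\notin S$ are locally constant and Boolean. Let $x$ be $y(\theta)$ with the coordinates in $S$ set to zero. Call the query *in range* if $|\langle q_k,y(\theta)\rangle|\le3L/4$ for all $k$.

Suppose the query is in range and, in the case of $f_i$, that $i\notin S$. Near $\theta$ we may replace $\Lambda_L$ by $\Lambda$. Then $|A_{1/4}-A_{1/4+1/R}|\le1$, so the minimum in Equation (6) equals $A_{1/4+y_i/R}$. Because $\langle n_k,x\rangle$ is an integer, the network coincides near $\theta$ with
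$$\bigg(\frac Rm\sum_k\Lambda\Big(\tfrac14+\langle w,x\rangle+\sum_{j\in S}(w_j-n_{kj})\,y_j\Big)-P\bigg)^+. \tag{C.1}$$
This germ is determined by $\langle w,x\rangle$ together with $w_j$ and the column $(n_{kj})_k$ for each $j\in S$.

### C.3 The Shapley Values

Fix a coalition $x$. Then $S=\varnothing$ and $P(x)=0$. Given $u$ with $\|u\|_\infty\le\delta$, the sum $\langle q_k,x\rangle$ has variance at most $\sqrt g$. Since $L\ge g^{1/4}\ell$, Bernstein's inequality shows that it exceeds $L/4$ in magnitude with negligible probability. The event $|\langle u,x\rangle|>1/8$ is also negligible. Outside these events, Equation (C.1) equals $R/4+R\langle w,x\rangle$.

When $\|u\|_\infty\le\delta$, both this additive game and the true game are bounded by $g$. Each Shapley value is an average of differences of two coalition values. Markov's inequality therefore gives $\|\phi-Rw\|_\infty=o(1)$ with probability $1-o(1)$. Since $R\delta\to0$, we obtain $\|\phi\|_\infty=o(1)$ for $f_0$ and $\phi_i=1-o(1)$ for $f_i$.

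Say that an estimator *accepts* if $\max_j\widehat\phi_j\le1/2$. A valid estimator accepts $f_0$ with probability at least $2/3-o(1)$. It accepts each $f_i$ with probability at most $1/3+o(1)$.

### C.4 Indistinguishability

Suppose a valid estimator uses $B\le R^2/\ell^3$ derivative queries. In the *ideal run*, blank queries receive the zero germ. Every other query receives the data that determine Equation (C.1), and the estimator is given that germ. The coordinates in $S$ are then *revealed*.

Let $\Pi$ be the orthogonal projector onto the span of the revealed coordinate vectors and the vectors $x$, up to and including the current query. Put $\tau=R^2/(100g\ell^2)<1$, and call coordinate $i$ *exposed* once $\|\Pi\mathbf e_i\|^2>\tau$. Revealed coordinates are exposed.

*Some coordinate is rarely exposed.* At most $BR^2$ coordinates are revealed. Over the others, the numbers $\|\Pi\mathbf e_j\|^2$ sum to at most $B$. The number of exposed coordinates is thus at most
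$$BR^2+B/\tau\le g/\ell^3+100g/\ell=o(g).$$
Fix an $i$ that is exposed with probability $o(1)$ in the ideal run on $f_0$. From now on, stop the ideal runs on $f_0$ and $f_i$ just before answering a query that exposes $i$.

*The stopped runs are close.* By Gram–Schmidt, each answer reveals the inner products of $w$ with new orthonormal vectors $o$ that are determined by the past. Given the past, these inner products are independent Gaussians of variance $\delta^2/\ell^2$. Their means are $0$ under $f_0$ and $o_i/R$ under $f_i$. The revealed columns of $n$ have the same conditional law in both cases.

Before the stop, the values $o_i^2$ sum to at most $\tau$. By the chain rule, the relative entropy between the two stopped runs is at most
$$\frac{\tau\,\ell^2}{2R^2\delta^2}=\frac1{200}.$$
Pinsker's inequality bounds their total variation distance by $1/20$.

*The stopped runs agree with the real ones.* It suffices to show that every answered query that is not blank is in range. Condition on the estimator's coins and on a vector $u$ with $\|u\|_\infty\le\delta$. An ideal run reads only the revealed columns of $n$, so the unrevealed columns keep their original law given its past.

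For a given query and row $k$, Bernstein's inequality bounds the contribution of the unrevealed columns to $\langle q_k,y\rangle$ by $L/4$, except with negligible probability. For the revealed columns, note that $\delta BR^2\le L/8$ under both choices of $L$. Their entries of $u$ therefore contribute at most $L/8$. Each newly revealed $n_{kj}$ is nonzero with conditional probability at most $\delta$, so the number of nonzero ones exceeds $L/4$ with probability at most $e^{-L/24}$. The three contributions total less than $3L/4$. A union bound over rows and queries proves the claim.

*Conclusion.* On $f_0$, the ideal run finishes without stopping and accepts with probability at least $2/3-o(1)$. On $f_i$, the same event has probability at least $2/3-1/20-o(1)$. The real estimator therefore accepts $f_i$ with probability above $1/2$ for large $g$, which contradicts Appendix C.3. Hence $B_{\rm der}>R^2/\ell^3$, and Equation (5) gives Theorem 1(ii). □
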